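# Exact Moment Representation with Non-Isolated Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Baldi and Mourrain proved that the Moment Matrix (MoM) relaxation of an Archimedean polynomial optimization problem is exact under the Boundary Hessian Conditions. These conditions force the set $Z$ of minimizers to be finite. We replace them by weaker conditions of Morse–Bott type, which allow $Z$ to have a boundary and any dimension.

For Archimedean problems satisfying the weaker conditions, we characterize both finite convergence and exactness. Finite convergence is equivalent to the existence of a first order certificate along $Z$, in which the Lagrange multipliers are sums of squares. Exactness holds if and only if, in addition, $\dim Z\le1$ and two first order conditions hold for the endpoints and the components of $Z$. Order $O(k)$ then suffices to represent the optimal moments of degree at most $k$ by measures. These requirements are automatic when $Z$ is finite, and each can fail otherwise. We apply the result to generic objectives of sufficiently large degree that are invariant under a compact group, with regular invariant constraints.

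## 1 Introduction

Fix $f,g_1,\dots,g_s\in\mathbb R[\mathbf X]=\mathbb R[X_1,\dots,X_n]$ and consider the problem
$$f^*=\min\{f(x)\mid x\in S\},\qquad S=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_s(x)\ge0\}\ne\emptyset .$$
An equation is encoded by two opposite inequalities, and we put $g_0=1$. The quadratic module $Q=\mathcal Q(\mathbf g)$ consists of the sums of terms $a^2g_j$. In $\mathcal Q_d(\mathbf g)$ we allow only terms of degree $\le d$. **Throughout, $Q$ is Archimedean**, that is, $N-\|\mathbf X\|^2\in Q$ for some $N$. We write $\operatorname{supp}Q=Q\cap-Q$ and
$$Z=\{x\in S\mid f(x)=f^*\},\qquad I=\mathcal I(Z),\qquad J=\sqrt[\mathbb R]{\operatorname{supp}Q},\qquad Q^{\min}=Q+(f-f^*).$$
Then $J$ vanishes on $S$, and $Z=S\cap\mathcal V_{\mathbb R}(I)$. The polynomials of degree $\le k$ that are nonnegative on $Z$ form the cone $\operatorname{Pos}(Z)_k$, and $I_k=I\cap\mathbb R[\mathbf X]_k$.

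Let $\mathcal L_d(\mathbf g)\subset(\mathbb R[\mathbf X]_d)^*$ be the cone dual to $\mathcal Q_d(\mathbf g)$. Lasserre's MoM relaxation of order $d$ [Las01] minimizes $\langle\sigma|f\rangle$ over the $\sigma\in\mathcal L_{2d}(\mathbf g)$ normalized by $\langle\sigma|1\rangle=1$. The normalized functionals with $\langle\sigma|f\rangle=f^*$ form $\mathcal L^{\min}_{2d}(\mathbf g)$. Such a functional is *generic* if its moment matrix $H^d_\sigma$ has maximal rank. A superscript $[k]$ means restriction to degree $\le k$, and $\mathcal M^{(1)}$ denotes probability measures.

**Definition 1.1 (MoM Exactness, [BM]).** The relaxation has *finite convergence* if its value is $f^*$ for large $d$. It is *exact* if moreover, for each large $k$ and all sufficiently large $d$,
$$\mathcal L^{\min}_{2d}(\mathbf g)^{[k]}=\mathcal M^{(1)}(Z)^{[k]}.\tag{1}$$

For $k\ge\deg f$, (1) is equivalent to the inclusion in $\mathcal M^{(1)}(S)^{[k]}$ used in [BM].

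Marshall [Mar06] proved finite convergence under the Boundary Hessian Conditions (BHC), and Nie [Nie14] showed that they hold generically. Baldi and Mourrain proved that BHC imply exactness [BM, th. 3.3]. They also showed that, given finite convergence, flat truncation is equivalent to $\dim\mathbb R[\mathbf X]/\operatorname{supp}Q^{\min}=0$ [BM20, th. 4.4]. Huang [Hua26] recently bounded the order of finite convergence under the classical optimality conditions. In all these results $Z$ is finite.

For infinite $Z$, the closest work is by Burgdorf, Scheiderer and Schweighofer [BSS12, §7]. They obtain certificates in $Q$ when $f-f^*\in I^2$ has a positive normal Hessian, a case where no multipliers are needed. On the moment side, Scheiderer proved that degree bounds exist on nonsingular curves [Sch18a], with explicit bounds for compact curves of genus one [Sch11]. He also found the obstruction in higher dimension [Sch18b]. Plaumann [Pla10] studied obstructions to sums of squares on reducible curves.

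The direct extension of the BHC theorem to non-isolated minimizers is false, even for finite convergence (Example 4.1). Our main result, Theorem 3.5, identifies all the obstructions. Under the Boundary Bott Conditions of Definition 3.3, finite convergence is equivalent to
$$f-f^*\in Q+J+I^2.\tag{2}$$
Under the same conditions, exactness is equivalent to (2) together with conditions (A1)–(A3) of Definition 2.1. When these hold, (1) holds at order $O(k)$. The constants depend on the problem and are not made explicit.

Section 2 studies certificates on $Z$. Section 3 proves an exactness criterion for smooth $Z$ with no second order assumption, then the main theorem, then a genericity result for symmetric problems. Section 4 shows that none of (2), (A1), (A2), (A3) can be dropped.

We use the following known results.

* **(F1)** For every finitely generated quadratic module $Q$, the set $\widetilde Q:=\bigcup_d\overline{\mathcal Q_d(\mathbf g)}$ equals $Q+\sqrt[\mathbb R]{\operatorname{supp}Q}$ and has support $\sqrt[\mathbb R]{\operatorname{supp}Q}$ [BM, th. 2.2]. If $\dim\mathbb R[\mathbf X]/\operatorname{supp}Q\le1$, this ideal is the vanishing ideal of the set defined by $Q$ [Mar08, cor. 7.4.2].
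* **(F2)** Let $M$ be a finitely generated Archimedean quadratic module in a finitely generated $\mathbb R$-algebra, defining a set $K$. Then $p\in M$ if $p>0$ on $K$ [Put93], or if $p\ge0$ on $K$ and $p\in M+(p^2)$ [Sch05].
* **(F3)** A symmetric polynomial matrix that is positive definite on $S$ has the form $\sum_jg_jP_j^TP_j$, with polynomial matrices $P_j$ [SH06].
* **(F4)** The cone $\mathcal Q_d(\mathbf g)+I_d$ is closed [PS01, prop. 2.6].
* **(F5)** Let $K$ be a compact semialgebraic subset of a nonsingular affine real curve. Suppose the $g_j$ generate the regular functions nonnegative on $K$ as a quadratic module. Then those functions lying in a given finite dimensional space are sums of terms $a^2g_j$, with $a$ in a fixed finite dimensional space [Sch18a, cor. 4.4].
* **(F6)** If $K\subset\mathbb R^2$ is compact and semialgebraic with nonempty interior, then $\mathcal M^{(1)}(K)^{[6]}$ is not a linear image of a spectrahedron [Sch18b, §4].

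## 2 Geometry of Moments on the Minimizers

We determine when the nonnegative polynomials on a smooth set $Z$ have certificates of bounded degree. Let $\mathfrak p_1,\dots,\mathfrak p_r$ be the minimal primes of $I$. The *components* of $Z$ are the sets $Z_i=Z\cap\mathcal V_{\mathbb R}(\mathfrak p_i)$. They satisfy $\mathcal I(Z_i)=\mathfrak p_i$.

**Definition 2.1.** The set $Z$ is *smooth* if its points are nonsingular points of $\mathcal V_{\mathbb C}(I)$ and $Z$ is the closure of its interior in $\mathcal V_{\mathbb R}(I)$. Its non-interior points are called *endpoints*. A smooth $Z$ is *admissible* if:

* **(A1)** $\dim Z\le1$;
* **(A2)** every endpoint is a simple zero of some $g_j$ on the curve $\mathcal V_{\mathbb R}(I)$;
* **(A3)** $\mathcal I(Y)\subset Q+I+\mathcal I(Y)^2$ for every union $Y$ of components of $Z$.

Smoothness allows $\mathcal V_{\mathbb C}(I)$ to be singular outside $Z$. If the varieties $\mathcal V_{\mathbb C}(\mathfrak p_i)$ are pairwise disjoint, then $\mathcal I(Y)=I+\mathcal I(Y)^2$ and (A3) holds. This is the case when $r=1$ or $\mathcal V_{\mathbb C}(I)$ is nonsingular. In particular, finite sets are smooth and admissible.

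**Theorem 2.2.** *If $Z$ is smooth, the following are equivalent:*

1. *for every $k$ there is $d$ with $\operatorname{Pos}(Z)_k\subset\mathcal Q_d(\mathbf g)+I$;*
2. *$Z$ is admissible;*
3. *there is $c$ with $\operatorname{Pos}(Z)_k\subset\mathcal Q_{ck}(\mathbf g)+I$ for all $k\ge1$.*

*If $\mathcal V_{\mathbb C}(I)$ is nonsingular, $ck$ can be replaced by $k+c$.*

We prepare the proof with two lemmas, in which $Z$ is assumed admissible. Let $A=\mathbb R[\mathbf X]/I$, let $M$ be the image of $Q$ in $A$, and let $\widetilde A=\prod_i\mathcal O_i$ be the normalization. The conductor has no zero on $Z$. Summing the squares of its generators and rescaling, we obtain a polynomial $w$ and $\delta>0$ with
$$w\widetilde A\subset A,\qquad\delta\le w\le1\ \text{ on }Z.$$
By (F2), $w^2-\delta^2/2\in M$.

If $\dim Z_i=1$, let $\mathcal C_i$ be the nonsingular projective curve attached to $\mathcal O_i$. It has real points, so it is geometrically irreducible. For a real divisor $D$, let $\mathcal R(D)$ be the space of real rational functions $a$ with $\operatorname{div}a\ge-D$. Let $\Delta_i$ be the smallest effective divisor with $X_1,\dots,X_n\in\mathcal R(\Delta_i)$, and put $\mathcal O_{i,m}=\mathcal R(m\Delta_i)$. If $Z_i$ is a point, put $\mathcal O_{i,m}=\mathbb R$.

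By Serre's finiteness theorem, $\bigoplus_{m\geq0}\prod_i\mathcal O_{i,m}$ is a finitely generated graded module over $\mathbb R[X_0,\dots,X_n]$, where $X_0$ acts by inclusion. Its submodule of elements of $A$ is therefore finitely generated too. Lifting generators gives a constant $c_1$ such that
$$\text{every element of }A\cap\textstyle\prod_i\mathcal O_{i,m}\text{ is the class of a polynomial of degree}\le m+c_1.\tag{3}$$

The first lemma reduces all degrees to a bounded one on each normalized component. The count of zeros of an extreme ray is in the spirit of [BBS24], and the use of totally real divisors goes back to [Sch00].

**Lemma 2.3.** *There is $N$ such that, for all $i$ and $m$, every $p\in\mathcal O_{i,2m}$ nonnegative on $Z_i$ is a sum of terms $a^2g_j$ with $a\in\mathcal O_{i,m+N}$.*

*Proof.* The case of a point is clear. Let $K=Z_i$ be one dimensional, drop the index $i$, and let $\gamma$ be the genus of $\mathcal C$. Discard the $g_j$ that vanish identically on $\mathcal C$. The normalization is an isomorphism over $Z$, so the quadratic module $M'$ generated by the $g_j$ in $\mathcal O$ defines $K$.

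*Step 1: $M'$ contains every $p\in\mathcal O$ nonnegative on $K$.* For $a\in\mathcal O$ and large $N'$, both $N'-(wa)^2$ and $(w^2-\delta^2/2)a^2$ lie in $M'$. Adding them shows that $M'$ is Archimedean.

For $p\ne0$, the ring $\mathcal O/(p^2)$ is a finite product of local rings. At a nonreal point, or a real point outside $K$, the image of $M'$ contains $-1$ and is the whole local factor. At a point of $K$, the power series of $p$ is a square or, by (A2), some $g_j$ times a square. Thus $p\in M'+(p^2)$, and $p\in M'$ by (F2). Consequently (F5) applies.

*Step 2: reduction of divisors.* Let $K^\circ\subset K$ be the dense subset where all $g_j$ are positive. Let $\Pi$ be the group of conjugation invariant divisor classes modulo $\mathbb Z\Delta$. It is a compact Lie group of dimension $\gamma$. Let $\Gamma\subset\Pi$ consist of the classes of effective divisors supported on $K^\circ$. Its closure $\overline\Gamma$ is a closed subsemigroup of a compact group, hence a subgroup. It contains the classes of the points of $K$.

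The Abel–Jacobi map $(y_1,\dots,y_\gamma)\mapsto[y_1+\dots+y_\gamma]$ has invertible differential at general points of an arc of $K^\circ$. So $\Gamma$ contains a nonempty open subset $U$ of $\Pi$ made of sums of $\gamma$ points. For $e\in\overline\Gamma$, the open subset $e-U$ of $\overline\Gamma$ meets $\Gamma$. Thus the translates of $U$ by $\Gamma$ cover $\overline\Gamma$, and finitely many suffice.

Hence there is $N_0$ with the following property. Every effective divisor $D$ supported on $K$ is linearly equivalent to some $D'+l\Delta$, where $l\in\mathbb Z$ and $D'$ is effective, supported on $K^\circ$, of degree $\le N_0$.

*Step 3: extreme rays.* The cone of elements of $\mathcal R(2m\Delta)$ nonnegative on $K$ is closed and pointed, so we may assume that $p$ spans an extreme ray. Let $E=\operatorname{div}p+2m\Delta$, and let $E_K$ be its part supported on $K$. For $p'\in\mathcal R(2m\Delta-E_K)$, the quotient $p'/p$ is bounded on $K$, so $p\pm\varepsilon p'$ stays in the cone for small $\varepsilon$. Hence this space has dimension one, and Riemann–Roch gives $\deg(E-E_K)\le\gamma$.

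Interior zeros have even order. Therefore $E=2D+R$, where $D,R\ge0$, the divisor $D$ is supported on $K$, and $\deg R$ is at most $\gamma$ plus the number of endpoints.

By Step 2 there is a rational function $u$, which we can scale to be real, with $\operatorname{div}u=D-D'-l\Delta$. Then
$$\operatorname{div}(p/u^2)=2D'+R-2(m-l)\Delta.$$
Taking degrees shows that $m-l$ is nonnegative and bounded independently of $m$ and $p$. Also $p/u^2\ge0$ on $K$, because $K$ has no isolated points. By (F5),
$$p/u^2=\sum_\nu a_\nu^2g_{j(\nu)},\qquad a_\nu\in\mathcal R(N\Delta),$$
for a fixed $N$. All $g_j$ are positive on the support of $D'$, so each $a_\nu$ vanishes along $D'$, with multiplicities. Hence $ua_\nu\in\mathcal R((l+N)\Delta)\subset\mathcal R((m+N)\Delta)$. Multiply the identity by $u^2$. ∎

The second lemma handles the singularities outside $Z$. The difficulty is that $p$ can have very different sizes on different components.

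**Lemma 2.4.** *There is $c_2$ such that, for all $k\ge1$ and $p\in\operatorname{Pos}(Z)_k$, some $q\in\mathcal Q_{c_2k}(\mathbf g)$ satisfies $q\le p$ on $Z$ and $p-q\in(w^2)+I$.*

*Proof.* Below, $C$ denotes constants independent of $p$ and $k$. Fix a norm on the finite dimensional algebra $B=A/w^2A$. For $T\subset\{1,\dots,r\}$, let $\mathfrak p_T\subset A$ be the ideal of $\bigcup_{i\in T}Z_i$, and let $B_T$ be its image in $B$.

*Step 1: positive lifts.* We have $-1\in M+w^2A$. The ideal $\mathfrak p_T^2$ is spanned by squares of elements of $\mathfrak p_T$, so $\mathfrak p_T^2\subset(M\cap\mathfrak p_T)+w^2A$. By (A3), $\mathfrak p_T=(M\cap\mathfrak p_T)+\mathfrak p_T^2$. Hence $M\cap\mathfrak p_T$ maps onto $B_T$.

Lift the vectors of a basis of $B_T$ and their opposites. It follows that, for a fixed $d_0$, each $\beta\in B_T$ has a lift in $\mathcal Q_{d_0}(\mathbf g)$ that vanishes on $Z_i$ for $i\in T$ and is at most $C\|\beta\|$ on $Z$.

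*Step 2: the size of $p$ on a component.* Suppose $\dim Z_i=1$ and $p\notin\mathfrak p_i$. Choose a Riemannian distance $\rho\le1$ on $\mathcal C_i(\mathbb C)$. This surface has a Green function $\Phi(y,z)=\log\rho(y,z)+O(1)$, for which $\log|p|-\sum_z\operatorname{ord}_z(p)\,\Phi(\cdot,z)$ is constant [Lan88, ch. II]. Call the constant $\log\mu_i$.

The divisor $E_i=\operatorname{div}p+k\Delta_i$ is effective of degree $k\deg\Delta_i$. On any fixed compact set disjoint from $\Delta_i$ we therefore have
$$C^{-k}\mu_i\prod_{z\in E_i}\rho(y,z)\le|p(y)|\le C^k\mu_i,\tag{4}$$
counting multiplicities. If $p\in\mathfrak p_i$, put $\mu_i=0$. If $Z_i=\{\xi\}$, put $\mu_i=p(\xi)$. In these two cases put $E_i=0$.

For each curve component, fix a conjugation invariant compact neighbourhood $U_i$ of $Z_i$ in $\mathcal C_i(\mathbb C)\setminus\Delta_i$ on which $|w|\ge\delta/2$. Define
$$e=\prod_i\ \prod_{z\in E_i,\ z\in U_i}\Big(1-\frac{w^2}{w(z)^2}\Big).$$
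This is a real polynomial of degree $O(k)$, congruent to $1$ modulo $w^2$. Its factors are uniformly bounded on $Z$. At $y\in Z_i$, the factor indexed by $z\in U_i$ is $O(\rho(y,z))$, while points outside $U_i$ stay at a fixed distance from $Z_i$. Thus (4) gives
$$\mu_ie^2\le C^kp\quad\text{on }Z_i.\tag{5}$$
This inequality also holds in the two special cases.

By (4) and Cauchy's estimates at the zeros of $w$, the class of $p$ in $\mathcal O_i/w^3\mathcal O_i$ has norm at most $C^k\mu_i$. Since $w^3\widetilde A\subset w^2A$, the linear map $A\to B/B_T$ factors through $\prod_{i\in T}\mathcal O_i/w^3\mathcal O_i$. For nonempty $T$, the class $\bar p\in B$ therefore satisfies
$$\operatorname{dist}(\bar p,B_T)\le C^k\max_{i\in T}\mu_i.\tag{6}$$

*Step 3: construction of $q$.* Renumber so that $\mu_1\le\dots\le\mu_r$. Let $\beta_l$ be a point of $B_{\{1,\dots,l\}}$ nearest to $\bar p$, so that $\beta_0=\bar p$ and $\beta_r=0$. By (6), the element $\beta_{l-1}-\beta_l$ of $B_{\{1,\dots,l-1\}}$ has norm at most $C^k\mu_l$.

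Let $q_0\in\mathcal Q_{d_0}(\mathbf g)$ be the sum of the lifts of these differences given by Step 1. Its class in $B$ is $\bar p$. Only the terms with $l\le i$ contribute on $Z_i$, so $q_0\le C^k\mu_i$ there. By (5),
$$q=(1-w^2)^{2Nk}e^2q_0$$
is at most $\big(C(1-\delta^2)^{2N}\big)^kp$ on $Z$. It has the required properties for a large fixed $N$. ∎

*Proof of Theorem 2.2.* Clearly 3 implies 1.

Assume 2, and let $p\in\operatorname{Pos}(Z)_k$. By Lemma 2.4, $p=q+w^2p'$ in $A$, where $p'\ge0$ on $Z$ and $p'$ has poles of order $O(k)$. Lemma 2.3, applied in each factor, gives $p'=\sum_\nu a_\nu^2g_{j(\nu)}$ in $\widetilde A$, with pole orders $O(k)$. Each $wa_\nu$ lies in $A$ and has degree $O(k)$ by (3). This proves 3. If $\mathcal V_{\mathbb C}(I)$ is nonsingular, then $\widetilde A=A$, and Lemma 2.3 with $m=\lceil k/2\rceil$ and (3) give the bound $k+c$.

Assume 1. A normalized functional nonnegative on $\operatorname{Pos}(Z)_6$ belongs to the compact convex set $\mathcal M^{(1)}(Z)^{[6]}$, by separation. For large $d$, this set is thus the projection of the spectrahedron of normalized $\sigma\in\mathcal L_d(\mathbf g)$ that vanish on $I_d$. If $\dim Z\ge2$, some coordinate projection of $Z$ to $\mathbb R^2$ has interior, contradicting (F6). This proves (A1).

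Let $x$ be an endpoint with inward tangent vector $v$. For large $N$, the polynomial $v\cdot(\mathbf X-x)+N\|\mathbf X-x\|^2$ is nonnegative on $Z$, and it has a simple zero at $x$ on the curve. In a certificate, all terms $a^2g_j$ vanish at $x$, and one has a simple zero. So does its factor $g_j$, which proves (A2).

Finally, let $b$ be the sum of the squares of generators of $\mathcal I(Y)$. By smoothness, $Z\setminus Y$ is compact and $b$ is positive on it. For $a\in\mathcal I(Y)$ and large $N$, the polynomial $a+Nb$ is nonnegative on $Z$, hence lies in $Q+I$. This proves (A3). ∎

## 3 Applications to Polynomial Optimization

By conic duality and (F1), finite convergence is equivalent to $f-f^*\in Q+J$. Here and below it suffices to test normalized functionals, since one can add a small multiple of an evaluation at a minimizer.

### 3.1 Smooth sets of minimizers

We first extend the zero dimensional criterion of [BM20]. The next lemma uses the standard propagation of the kernel of a moment matrix.

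**Lemma 3.1.** *Assume finite convergence and $\sqrt[\mathbb R]{\operatorname{supp}Q^{\min}}=I$. For large $d$, every $\sigma\in\mathcal L_{2d}^{\min}(\mathbf g)$ vanishes on $I_{2d-1}$. If $\sigma$ is generic, then $\ker H^t_\sigma=I_t$ for all $t\le d-1$.*

*Proof.* Let $b_1,\dots,b_m$ be a Gröbner basis of $I$ for a degree ordering. By (F1), $-\sum b_i^2$ lies in the closure of $\mathcal Q_e(\mathbf g,\pm(f-f^*))$ for some $e$.

Write $f-f^*=\sum_\nu a_\nu^2g_{j(\nu)}+h$ with $h\in J$. For large $d$, (F1) shows that $\sigma$ vanishes on $h\,\mathbb R[\mathbf X]_e$. It then vanishes on each $a_\nu^2g_{j(\nu)}$, and by Cauchy–Schwarz on $a_\nu^2g_{j(\nu)}\mathbb R[\mathbf X]_e$. Thus $\sigma$ is nonnegative on $\mathcal Q_e(\mathbf g,\pm(f-f^*))$, and $\langle\sigma|b_i^2\rangle=0$.

If $\langle\sigma|a^2\rangle=0$ and $\deg a\le d-2$, Cauchy–Schwarz applied to $a$ and $X_l^2a$ gives $\langle\sigma|(X_la)^2\rangle=0$. Hence $I_{d-1}\subset\ker H^d_\sigma$. For large $d$, products of elements of $I_{d-1}$ and $\mathbb R[\mathbf X]_d$ span $I_{2d-1}$, which gives the first claim.

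Averaging a generic $\sigma$ with an evaluation at a point of $Z$ cannot increase the rank. So its kernel vanishes on $Z$. ∎

**Theorem 3.2.** *Suppose that $Z$ is smooth. The MoM relaxation is exact if and only if it has finite convergence, $\dim\mathbb R[\mathbf X]/\operatorname{supp}Q^{\min}\le1$, and $Z$ is admissible.*

*In that case there is $c$ such that (1) holds for all $k\ge1$ and $2d\ge ck$. If moreover $\mathcal V_{\mathbb C}(I)$ is nonsingular, $2d\ge k+c$ suffices.*

*Proof.* Suppose (1) holds with $2d\ge\deg f$. Normalized elements of $\mathcal L_{2d}(\mathbf g,\pm(f-f^*))$ belong to $\mathcal L^{\min}_{2d}(\mathbf g)$. Duality and (F4) give
$$\operatorname{Pos}(Z)_k\subset\overline{\mathcal Q_{2d}(\mathbf g,\pm(f-f^*))}\subset\mathcal Q_{2d}(\mathbf g)+I.\tag{7}$$
Exactness therefore implies admissibility, by Theorem 2.2. The first inclusion in (7) and (F1) also give $\sqrt[\mathbb R]{\operatorname{supp}Q^{\min}}=I$. The real radical of a support is its ordinary radical [BM20, lem. 1.2], so the dimension condition follows from (A1).

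Conversely, the dimension condition and (F1) allow us to apply Lemma 3.1. For $d$ in the stated ranges, Theorem 2.2 gives $\operatorname{Pos}(Z)_k\subset\mathcal Q_{2d-1}(\mathbf g)+I_{2d-1}$. Every $\sigma\in\mathcal L^{\min}_{2d}(\mathbf g)$ is then nonnegative on $\operatorname{Pos}(Z)_k$, so $\sigma^{[k]}\in\mathcal M^{(1)}(Z)^{[k]}$. The reverse inclusion is clear. ∎

### 3.2 Boundary Bott Conditions

We now derive smoothness, finite convergence and the support condition from second order information and (2). We write $\nabla^2p(x)[v]=v^T\nabla^2p(x)v$.

A *Lagrangian* at $x\in Z$ is an expression $L=f-\sum_{j\ge1}\lambda_jg_j-h$ with $\lambda_j\ge0$, $\lambda_jg_j(x)=0$, $h\in J$ and $\nabla L(x)=0$. Its *critical space* is
$$T_L=\{v\mid\lambda_j\nabla g_j(x)\cdot v=0\text{ for all }j,\ \ \nabla h'(x)\cdot v=0\text{ for all }h'\in J\}.$$

**Definition 3.3 (Boundary Bott Conditions).** The *BBC* hold at $x\in Z$ if there is a connected real analytic submanifold $W\ni x$ such that:

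* near $x$, the set $Z$ lies in $W$, and $x$ is in the closure of the interior of $Z\cap W$ in $W$;
* a Lagrangian at $x$ exists, and every Lagrangian at $x$ satisfies $\nabla^2L(x)[v]>0$ for all $v\in T_L\setminus T_xW$.

If $\{x\}$ is a component of $Z$, the inequality is required for only one Lagrangian.

We write LICQ for linear independence of the gradients of the active constraints, with each equation counted once. Part 2 of the next lemma is a constrained form of a known consequence of quadratic growth [RB25].

**Lemma 3.4.**

1. *If BHC hold at every minimizer, then $Z$ is finite and BBC hold on $Z$.*
2. *BBC hold at $x\in Z$ if LICQ and strict complementarity hold at $x$, and $f-f^*\ge\kappa\operatorname{dist}(\cdot,Z)^2$ on $S$ near $x$ for some $\kappa>0$.*

*Proof.* 1. BHC at $x$ provide a variety $V$, nonsingular at $x$ and with equations in $\operatorname{supp}Q$, and elements $t_i\in Q$ forming part of a system of parameters of $V$ at $x$. For some $a_i>0$ and some $h\in J$ vanishing on $V$, the polynomial $L_0=f-\sum a_it_i-h$ is critical at $x$. Its Hessian is positive definite on the tangent space of $V\cap\{t=0\}$. So minimizers are isolated, and $Z$ is finite.

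Write $t_i=\sum_js_{ij}g_j$ with sums of squares $s_{ij}$, and put $\lambda_j=\sum_ia_is_{ij}(x)$. Where a sum of squares vanishes, its gradient is zero and its Hessian is positive semidefinite. It follows that $L=f-\sum\lambda_jg_j-h$ is a Lagrangian, that $T_L$ lies in the tangent space above, and that $\nabla^2L(x)\succeq\nabla^2L_0(x)$ on $T_L$. Take $W=\{x\}$.

2\. Let $F\subset S$ be the manifold near $x$ on which the active constraints vanish. Strict complementarity gives $Z\subset F$ near $x$. By LICQ, $J$ vanishes near $x$ on the manifold defined by the equations. Hence every Lagrangian has $T_L=T_xF$ and agrees with $f$ on $F$.

In suitable analytic coordinates on $F$, we have $f-f^*=\|u\|^2+\varphi(y)$ with $0\le\varphi=O(\|y\|^3)$. Quadratic growth gives $\operatorname{dist}(y,\varphi^{-1}(0))=O(\|y\|^{3/2})$. If $\varphi$ were nonzero, its initial form would therefore vanish in every direction. So $\varphi=0$, and we take $W=\{u=0\}$. ∎

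**Theorem 3.5.** *Let $Q$ be Archimedean, and assume that BBC hold at every minimizer.*

1. *Finite convergence holds if and only if $f-f^*\in Q+J+I^2$. In that case $Z$ is smooth, and $\ker H^t_\sigma=I_t$ for large $d$, generic $\sigma\in\mathcal L_{2d}^{\min}(\mathbf g)$ and $t\le d-1$.*
2. *The MoM relaxation is exact if and only if $f-f^*\in Q+J+I^2$ and (A1), (A2), (A3) hold.*
3. *If it is exact, there is $c$ such that (1) holds for all $k\ge1$ and $2d\ge ck$. If moreover $\mathcal V_{\mathbb C}(I)$ is nonsingular, $2d\ge k+c$ suffices.*
4. *If $Z$ is finite, all these conditions hold.*

By Lemma 3.4, the exactness theorem [BM, th. 3.3] is a special case of part 4.

When $\mathcal V_{\mathbb C}(I)$ is nonsingular, $I^2$ consists of the polynomials that vanish on $Z$ together with their gradients. Condition (2) then says that there are sums of squares $s_j$ and $h\in J$ with
$$s_jg_j=0,\qquad\nabla f=\sum_js_j\nabla g_j+\nabla h\qquad\text{on }Z.$$
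That certificates yield Lagrange multipliers was observed in [Las01]. Part 1 gives a converse.

For the proof, let $b=(b_1,\dots,b_m)^T$ generate $I$, with Jacobian matrix $Db$. Call $p\in I^2$ *definite* at $x\in S\setminus Z$ if $p(x)>0$. Call it *definite* at $x\in Z$ if $\nabla^2p(x)[v]>0$ whenever $Db(x)v\ne0$.

The next lemma is a variant of the results of [BSS12, §7]. We prove it through (F3), as is done for finitely many minimizers in [Hua26].

**Lemma 3.6.** *Let $Z$ be smooth and $p\in I^2$. The set where $p$ is definite is open in $S$. If it equals $S$, then $p-\varepsilon b^Tb\in Q$ for some $\varepsilon>0$.*

*Proof.* Let $\mathcal P$ be the set of symmetric polynomial matrices $P$ with $p=b^TPb$, and fix $P_0\in\mathcal P$. At $x\in Z$, every $P\in\mathcal P$ satisfies $\nabla^2p(x)=2Db(x)^TP(x)Db(x)$. So $p$ is definite at every point of $S$ where some $P\in\mathcal P$ is positive definite. We prove the converse, which gives openness.

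Let $p$ be definite at $x\in S\setminus Z$. Then $b(x)\ne0$. Put $R=p(x)\|b(x)\|^{-2}\mathrm{Id}-P_0(x)$, so that $b(x)^TRb(x)=0$. The matrix
$$P_0+\|b(x)\|^{-2}\big((b^Tb)R-(b^TRb)\,\mathrm{Id}\big)$$
belongs to $\mathcal P$, and its value at $x$ is $p(x)\|b(x)\|^{-2}\mathrm{Id}$.

Let $p$ be definite at $x\in Z$. Then $P_0(x)$ is positive definite on the image of $Db(x)$. If $u$ is orthogonal to this image, then $u^Tb\in I\cap\mathfrak m_x^2$, and this ideal equals $\mathfrak m_xI$ by nonsingularity. So there is a polynomial vector $\hat u$ with $\hat u^Tb=0$ and $\hat u(x)=u$. Add to $P_0$ a large multiple of $\sum\hat u\hat u^T$, where $u$ runs over a basis of the orthogonal complement. The result lies in $\mathcal P$ and is positive definite at $x$.

If $p$ is definite everywhere, a continuous partition of unity gives a finite sum $\sum\phi_lP_l$, with $P_l\in\mathcal P$, that is positive definite on $S$. Approximate the $\phi_l$ by polynomials with sum exactly $1$. We obtain $P\in\mathcal P$ with $P\succ\varepsilon\,\mathrm{Id}$ on $S$. Apply (F3) to $P-\varepsilon\,\mathrm{Id}$. ∎

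*Proof of Theorem 3.5.* Finite convergence implies (2). Conversely, assume (2). Each term $a^2g_j$ in such a representation vanishes on $Z$, so $ag_j\in I$. The terms with $j=0$ can thus be absorbed in $I^2$, and we obtain
$$f-f^*\equiv\sum_{j\ge1}s_jg_j+h\pmod{I^2},\qquad s_jg_j^2\in I^2,\tag{8}$$
with sums of squares $s_j$ and $h\in J$. At each $x\in Z$, the numbers $\lambda_j=s_j(x)$ and the polynomial $h$ define a Lagrangian $L$.

*Step 1: one-point components.* Let $x_1,\dots,x_l$ be these components, and let $(\lambda^{(i)},h^{(i)})$ define a Lagrangian at $x_i$ that satisfies the Hessian inequality. Write
$$\mathbb R[\mathbf X]/I^2=\mathbb R[\mathbf X]/I'^2\times\prod_i\mathbb R[\mathbf X]/\mathfrak m_{x_i}^2,$$
where $I'$ is the ideal of the other components. Lift the corresponding idempotents to polynomials $\theta_0,\dots,\theta_l$. Replace $s_j$ by $\theta_0^2s_j+\sum_i\theta_i^2\lambda_j^{(i)}$, and $h$ by $\theta_0h+\sum_i\theta_ih^{(i)}$.

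Then (8) still holds, $s_j(x_i)=\lambda_j^{(i)}$, and $h\equiv h^{(i)}$ modulo $\mathfrak m_{x_i}^3$. The Lagrangian defined by (8) now satisfies the Hessian inequality at every point of $Z$. If $Z$ is finite, we may take $\theta_0=0$, and this construction produces (8) without assuming (2). This proves part 4.

*Step 2: a monotone sequence.* We use damping polynomials, as in [KS19]. Choose $\eta>0$ with $\eta g_j\le1$ on $S$, and put $\psi_N(t)=t(1-\eta t)^{2N}$. Let the $h_i$ generate $J$, and define
$$p_N=f-f^*-\sum_{j\ge1}s_j\psi_N(g_j)-h+N\sum_ih_i^2.$$
Since $t^2$ divides $\psi_N(t)-t$, (8) gives $p_N\in I^2$. Also $f-f^*-p_N\in Q+J$, and $p_N$ increases pointwise to $f-f^*$ on $S$.

At $x\in Z$, with all derivatives taken at $x$, we have
$$\begin{aligned}\nabla^2p_N[v]={}&\nabla^2L[v]-2\sum_{g_j(x)=0}(\nabla s_j\cdot v)(\nabla g_j\cdot v)-\sum_{g_j(x)>0}\psi_N(g_j(x))\,\nabla^2s_j[v]\\&+4N\eta\sum_j\lambda_j(\nabla g_j\cdot v)^2+2N\sum_i(\nabla h_i\cdot v)^2.\end{aligned}$$
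If $g_j(x)>0$, then $s_j(x)=0$ and $\nabla^2s_j\succeq0$. So this expression is nondecreasing in $N$. For $v\notin T_L$ it tends to $+\infty$. For $v\in T_L$ the first sum vanishes, because $\lambda_j=0$ implies $\nabla s_j=0$, and the limit is $\nabla^2L[v]$.

By BBC and compactness, for large $N$ the form $\nabla^2p_N(x)$ is positive on the unit sphere of $(T_xW)^\perp$.

*Step 3: smoothness.* The ideal $I$ vanishes on an open subset of $W$, hence on $W$. So $T_xW\subset\ker Db(x)$. As $p_N\in I^2$, the space $\ker Db(x)$ lies in the kernel of $\nabla^2p_N(x)$. Step 2 then gives $\ker Db(x)=T_xW$.

The Zariski closure of $W$ is irreducible, has dimension at least $\dim W$, contains $x$ and lies in $\mathcal V_{\mathbb C}(I)$. Hence $x$ is a nonsingular point, and $\mathcal V_{\mathbb R}(I)=W$ near $x$. The first condition of Definition 3.3 now shows that $Z$ is smooth.

*Step 4: conclusion.* By Steps 2 and 3, every point of $S$ is one where some $p_N$ is definite. The sets where the $p_N$ are definite increase with $N$, and they are open by Lemma 3.6. By compactness one of them is $S$, and the same lemma gives
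$$f-f^*-\varepsilon b^Tb\in Q+J.$$
This proves finite convergence. It also gives $-b^Tb\in\widetilde{Q^{\min}}$, so $\sqrt[\mathbb R]{\operatorname{supp}Q^{\min}}=I$ by (F1). Lemma 3.1 completes part 1. The dimension condition in Theorem 3.2 now reduces to (A1), which gives parts 2 and 3. ∎

### 3.3 Symmetry and Generic Exactness

BHC fail at every minimizer that is moved by a continuous group of symmetries. The genericity theorem of [BM] therefore says nothing about such problems.

**Theorem 3.7.** *Let $G\subset O(n)$ be a compact group fixing each $g_j$. Assume that $Q$ is Archimedean and that LICQ holds on $S$. For all large $D$ and Lebesgue almost every $G$-invariant $f$ of degree $\le D$, the set $Z$ is a single orbit and finite convergence holds. For these $f$, the relaxation is exact if and only if $\dim Z\le1$, and then (1) holds for $2d\ge k+c$, with $c$ depending on the problem.*

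In particular, under these assumptions almost every circle-invariant objective gives an exact relaxation.

*Proof.* For $a\in S$, let $I_a=\mathcal I(Ga)$. Invariant polynomials separate orbits, so $\mathcal V_{\mathbb R}(I_a)=Ga$. A $G$-stable ideal strictly containing $I_a$ contains $1$, as one sees by averaging the square of an element outside $I_a$. Applied to the ideal of the singular locus, this shows that $\mathcal V_{\mathbb C}(I_a)$ is nonsingular.

The ideal $I_a$ is obtained by eliminating the matrix variable $U$ from $\mathcal I(G)+(\mathbf X-Ua)$. It therefore has generators of degree bounded independently of $a$ [Dub90]. Let $p_a$ be the $G$-average of the sum of their squares. It vanishes exactly on $Ga$, and by nonsingularity it dominates a positive multiple of $\operatorname{dist}(\cdot,Ga)^2$ near $a$. Take $D$ at least as large as all $\deg p_a$ and $\deg g_j$.

Let $\mathcal N_a$ be the cone of invariant polynomials of degree $\le D$ whose minimum on $S$ is attained at $a$. Up to sign, it is a normal cone of the convex hull of the evaluations at points of $S$. The union of the relative boundaries of the normal cones of a convex set is Lebesgue null [DL11, th. 3.3]. So almost every $f$ lies in the relative interior of $\mathcal N_a$ for each minimizer $a$. For small $\varepsilon>0$ we then have
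$$f-\varepsilon\Big(p_a+\sum_{g_j(a)=0}g_j\Big)\in\mathcal N_a.$$
Thus $f-f^*\ge\varepsilon p_a$ on $S$, which gives $Z=Ga$ and quadratic growth. The Karush–Kuhn–Tucker conditions for the displayed polynomial show that the multipliers of $f$ for the active inequalities are at least $\varepsilon$. By Lemma 3.4, BBC hold.

With the multipliers at $a$, the invariant polynomial $f-f^*-\sum\lambda_jg_j$ vanishes with its gradient at $a$, hence on $Z$. It lies in $I^2$ by nonsingularity, so (2) holds. There are no endpoints, and (A3) is automatic. Apply Theorem 3.5. ∎

## 4 Examples

In all the examples $Q$ is Archimedean, $J=0$, and BBC hold at every minimizer.

**Example 4.1 (Multipliers).** Let $\mathbf g=(y,\,1-x^2-y^2)$ and $f_\pm=y(2\pm x^2)$. In both cases $Z=[-1,1]\times\{0\}$ is admissible, $I=(y)$, and the multiplier $2\pm x^2$ of $y$ is positive on $Z$. The relaxation is exact for $f_+$. For $f_-$, (8) would force $s_1(x,0)=2-x^2$, which is not a sum of squares. So finite convergence fails.

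It can fail even under the hypotheses of Lemma 3.4(2). Take $f=1-x^2-y^2$ and the single constraint $(1+x^2)f\ge0$. Then (8) would give $(1+x^2)s_1=1$ on the complex unit circle, which is false at $(i,\sqrt2)$.

**Example 4.2 (Admissibility).** In each of the following problems $f$ is a square with $f^*=0$, so (2) holds. Exactness fails because of one admissibility condition.

* For $f=(1-x^2-y^2-z^2)^2$ on $4-x^2-y^2-z^2\ge0$, condition (A1) fails. By (F6), equality (1) fails for $k=6$ at every order.
* For $f=0$ with Stengle's constraint $(1-x^2)^3\ge0$ [Ste96], condition (A2) fails.
* Let $q_\pm=(x\pm2)^2+y^2-1$ and $f=(q_+q_-)^2$ on $16-x^2-y^2\ge0$. Then $Z$ consists of two disjoint circles. An element of $Q$ vanishing on the circle $q_+=0$ lies in $(q_+^2)$. Thus (A3) would imply $1\in(q_+,q_-)$, although both polynomials vanish at $(0,i\sqrt3)$.

**Example 4.3 (A singularity outside the feasible set).** Let
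$$f=(y^2-x^2(x+1))^2,\qquad\mathbf g=\big((x-3)(8-x),\ y(25-y)\big).$$
Then $Z=\{(t^2-1,t^3-t)\mid2\le t\le3\}$, and the relaxation is exact by Theorem 3.5. We show that the node at the origin prevents a bound $2d=k+O(1)$.

By a dimension count, the polynomials of degree $\le k$ restrict to exactly the $a\in\mathbb R[t]_{3k}$ with $a(1)=a(-1)$. Let $k\ge6$ be even, put $m=3k/2-1$, and suppose (1) holds. By (7),
$$(t^2-1)(t-\tfrac52)^{2m}=\sum_\nu a_\nu^2g_{j(\nu)},\qquad\deg a_\nu\le3d,\quad a_\nu(1)=a_\nu(-1).$$
The $g_j$ are positive at $t=5/2$, so $a_\nu=(t-5/2)^mu_\nu$ with $\deg u_\nu\le\ell:=3d-m$. Hence
$$t^2-1=\sum_\nu u_\nu^2g_{j(\nu)},\qquad u_\nu(-1)=(3/7)^mu_\nu(1).$$
The first identity bounds the Euclidean norm of $u=(u_\nu)$ on $[2.2,2.8]$. By Chebyshev's growth estimate, $u$ and $u'$ have norm at most $C^{\ell+1}$ at $t=\pm1$. Differentiating the identity at $t=-1$ now gives $2\le C^{\ell+1}(3/7)^m$, with a larger absolute constant $C$.

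Therefore $2d\ge(1+\varepsilon)k-O(1)$ for some $\varepsilon>0$. The nonsingularity assumption in Theorem 3.5(3) cannot be removed.

## References

[BBS24] L. Baldi, G. Blekherman, R. Sinn. "Nonnegative polynomials and moment problems on algebraic curves". arXiv:2407.06017.

[BM] L. Baldi, B. Mourrain. "Exact Moment Representation in Polynomial Optimization". Extended abstract of [BM20].

[BM20] L. Baldi, B. Mourrain. "Exact Moment Representation in Polynomial Optimization". arXiv:2012.14652, version of April 2022.

[BSS12] S. Burgdorf, C. Scheiderer, M. Schweighofer. "Pure states, nonnegative polynomials and sums of squares". *Comment. Math. Helv.* 87 (2012).

[DL11] D. Drusvyatskiy, A. S. Lewis. "Generic nondegeneracy in convex optimization". *Proc. Amer. Math. Soc.* 139 (2011). arXiv:1005.1082.

[Dub90] T. Dubé. "The structure of polynomial ideals and Gröbner bases". *SIAM J. Comput.* 19 (1990).

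[Hua26] L. Huang. "Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy". arXiv:2612.20930.

[KS19] T.-L. Kriel, M. Schweighofer. "On the exactness of Lasserre relaxations and pure states over real closed fields". *Found. Comput. Math.* 19 (2019).

[Lan88] S. Lang. *Introduction to Arakelov Theory*. Springer, 1988.

[Las01] J. B. Lasserre. "Global optimization with polynomials and the problem of moments". *SIAM J. Optim.* 11 (2001).

[Mar06] M. Marshall. "Representations of non-negative polynomials having finitely many zeros". *Ann. Fac. Sci. Toulouse Math.* 15 (2006).

[Mar08] M. Marshall. *Positive Polynomials and Sums of Squares*. American Mathematical Society, 2008.

[Nie14] J. Nie. "Optimality conditions and finite convergence of Lasserre's hierarchy". *Math. Program.* 146 (2014).

[Pla10] D. Plaumann. "Sums of squares on reducible real curves". *Math. Z.* 265 (2010).

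[PS01] V. Powers, C. Scheiderer. "The moment problem for non-compact semialgebraic sets". *Adv. Geom.* 1 (2001).

[Put93] M. Putinar. "Positive polynomials on compact semi-algebraic sets". *Indiana Univ. Math. J.* 42 (1993).

[RB25] Q. Rebjock, N. Boumal. "Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions". *Math. Program.* (2025).

[Sch00] C. Scheiderer. "Sums of squares of regular functions on real algebraic varieties". *Trans. Amer. Math. Soc.* 352 (2000).

[Sch05] C. Scheiderer. "Distinguished representations of non-negative polynomials". *J. Algebra* 289 (2005).

[Sch11] C. Scheiderer. "Convex hulls of curves of genus one". *Adv. Math.* 228 (2011).

[Sch18a] C. Scheiderer. "Semidefinite representation for convex hulls of real algebraic curves". *SIAM J. Appl. Algebra Geom.* 2 (2018). arXiv:1208.3865.

[Sch18b] C. Scheiderer. "Spectrahedral shadows". *SIAM J. Appl. Algebra Geom.* 2 (2018).

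[SH06] C. W. Scherer, C. W. J. Hol. "Matrix sum-of-squares relaxations for robust semi-definite programs". *Math. Program.* 107 (2006).

[Ste96] G. Stengle. "Complexity estimates for the Schmüdgen Positivstellensatz". *J. Complexity* 12 (1996).
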